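# Complex-Reaction Networks Have at Most a Polynomial Advantage on Radial Functions under Every Rotation-Invariant Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex-reaction networks have been reported to approximate a radial function with polynomially many parameters where real-valued networks need exponentially many. This work shows that no such separation exists under any rotation-invariant distribution. If a one-hidden-layer complex-reaction network of width $n$ approximates a radial target with values in $[-1,1]$, then a real-valued ReLU network of width $(2n/\varepsilon)^{C}$ attains the same error up to $\varepsilon$. The constant $C$ is absolute. The weights are unrestricted, the target may be discontinuous, and the distribution may be singular or heavy-tailed. In particular, the reported example needs exponential width for complex-reaction networks too. The main tool is an inequality that bounds a shallow piecewise linear network inside a ball by its $L_2$ norm on the boundary sphere, with a loss polynomial in the width. We determine exactly the dimensions in which this inequality holds.

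## 1 Introduction

Radial functions are a standard test of the approximation power of neural networks. Eldan and Shamir [5] constructed a radial function and a rotation-invariant distribution for which real-valued networks with one hidden layer need exponential width. Later studies considered Lipschitz radial functions on the unit ball [10] and radial functions under the Gaussian measure [2].

Complex-valued networks have been proposed as a way around this obstacle. They are universal approximators for a wide class of activations [14]. Zhang, Gao and Zhou [16] introduced the *complex-reaction network* and stated that it approximates the Eldan–Shamir function with width $O(d^{3.75})$, and a similar statement appears in [15]. This raises the question of how large the advantage of complex neurons on radial functions can be, when the target and the rotation-invariant distribution are chosen as favorably as possible.

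Existing lower bounds concern particular distributions with densities. Konovalov, Leviatan and Maiorov [7] compared ridge and polynomial approximation of radial functions on a ball of fixed dimension. Geuchen et al. [6] found worst-case Sobolev rates for multivariate ridge functions and complex-valued networks. Bortolotto, Ganacim and Oliveira [2] treated Gaussian inputs under a norm restriction, which has since been removed (see [17]). An arbitrary rotation-invariant distribution may live on a few spheres, and large weights could conceivably cancel on exactly those spheres. The closest results on such cancellation are for real ReLU units. Shmalo [11] bounds their coefficients by the Lipschitz constant on a sphere, and Zhu and Ren [17] control their cancellation in $L_2$ by translating lines. Complex-reaction neurons are discontinuous and are gated by two hyperplanes at once, so neither result applies to them.

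The contributions of this work are the following.

- We prove that the advantage of complex-reaction networks is at most polynomial, for every rotation-invariant distribution and every bounded radial target. The polynomial does not depend on the dimension.
- We deduce an exponential lower bound for complex-reaction networks on the example of [16], which disproves Proposition 1 of that paper.
- We prove that the $L_2$ norm on one sphere controls a shallow piecewise linear network inside that sphere, whatever its weights. For units gated by $k$ hyperplanes, this holds exactly in dimensions at least $k+2$.

Section 2 defines the networks. Section 3 proves the approximation results from the sphere inequality, and Section 4 proves that inequality. Section 5 concludes, and the appendices contain the remaining proofs.

## 2 Complex-Reaction Networks

Identify $\mathbb C^d$ with $\mathbb R^D$, where $D=2d$, and write $[\cdot]_R$ and $[\cdot]_I$ for real and imaginary parts. Following [16], a complex-reaction network of width $n$ is
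$$
f_{CR}(x)=\Big[\sum_{i=1}^n v_i\,\sigma_{cr}(w_i^\top x-b_i)-a\Big]_R,\qquad \sigma_{cr}(z)=z\,\mathbf 1\{[z]_R[z]_I\ge 0\},
$$
with arbitrary complex parameters. A real-valued network $f_R$ has the same form with real parameters. Its activation is ReLU or any fixed bounded sigmoidal function. We work with a class that contains all complex-reaction networks.

**Definition 1.** Let $a_1,\dots,a_N$ be non-constant affine functions on $\mathbb R^D$, called *gates*, with $N\ge2$. Put $H_I=\prod_{i\in I}\mathbf 1\{a_i>0\}$. A *gated network of order $k$* is a function that, off the hyperplanes $\{a_i=0\}$, has the form
$$
F=\sum_{I\subseteq[N],\ |I|\le k}\ell_I H_I\qquad\text{with each }\ell_I\text{ affine.}
$$

Take $a_1=[z]_R$ and $a_2=[z]_I$. The indicator in $\sigma_{cr}$ is then $1-H_{\{1\}}-H_{\{2\}}+2H_{\{1,2\}}$ off the two hyperplanes. Thus $f_{CR}$ is a gated network of order $2$ with $2n$ gates. The same is true for the one-quadrant zReLU and the split ReLU [13], and for their parametric (PReLU) versions.

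We use the following notation. The unit sphere is $S$, the closed unit ball is $B$, and $\omega$ is uniform on $S$. We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm and $\mathrm{TV}$ for total variation on $\mathbb R$. For a network $F$, let
$$
\|F\|_r^2=\mathbb E\,F(r\omega)^2,\qquad h(r)=\mathbb E\,F(r\omega),\qquad g(t)=h(e^t).
$$
The letter $C$ denotes positive constants that depend only on $k\ge1$ and may change from line to line.

## 3 Approximation

Our main theorem compares the two kinds of networks on each individual problem.

**Theorem 1.** *Let $D\ge2$, let $\mu$ be a rotation-invariant probability measure on $\mathbb R^D$, and let $f:\mathbb R^D\to[-1,1]$ be measurable and radial. For every gated network $F$ of order $k$ with $N$ gates and every $0<\varepsilon\le1/2$, there is a one-hidden-layer real-valued network $f_R$ of width at most $(N/\varepsilon)^C$ such that*
$$
\|f_R-f\|_\mu\le\|F-f\|_\mu+\varepsilon .
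$$

Let $n_{CR}(\delta)$ and $n_R(\delta)$ be the least positive widths at which the two kinds of networks reach error $\delta$. The theorem gives the lower bound
$$
n_{CR}(\delta)\ \ge\ \tfrac{\varepsilon}{2}\,n_R(\delta+\varepsilon)^{1/C} \tag{1}
$$
with an absolute constant $C$. Hence the separation in [16, Theorem 2] cannot be realized by any rotation-invariant $\mu$ and any radial $f$ with values in $[-1,1]$.

The example in [16] is taken from Eldan and Shamir [5]. There $\mu$ has density $\phi^2$, where $\phi$ is the Fourier transform of the indicator of a centered unit-volume ball. The target $f$ is a signed sum of indicators of disjoint shells. The lower bound of [5] states that, for an absolute $c_0>0$, all large $D$ and suitable signs, every sum of at most $c_0e^{c_0D}$ ridge functions of polynomial growth has error at least $c_0$. Taking $\delta=c_0/2$ and $\varepsilon=c_0/4$ in (1) gives the following.

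**Corollary 1.** *For this $\mu$ and $f$, every complex-reaction network with $\|f_{CR}-f\|_\mu\le c_0/2$ has width $e^{\Omega(d)}$.*

This contradicts [16, Proposition 1]. The gap is in the proof of Lemma 2 of that paper, where a univariate approximation lemma is used to replace a function of $\|x\|$ by a sum of functions of single complex linear forms.

The proof of Theorem 1 has three steps. First, the norm of $F$ on one sphere bounds many derivatives of its spherical mean at slightly smaller radii. Second, we patch Taylor polynomials of this mean into one smooth function, which is essentially as close to $f$ as $F$ is at every radius. Third, we approximate that function by an average of real threshold units and sample from the average.

**Lemma 1.** *Let $F$ be a gated network on $\mathbb R^m$ with $m\ge10k+80$, and let $\|F\|_B$ be its normalized $L_2$ norm on $B$. Then $h$ has $\lfloor m/10\rfloor$ continuous derivatives on $(0,\infty)$, and*
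$$
|h^{(i)}(1)|\le N^C C^m\, i!\,\|F\|_B\qquad(i\le m/10).
$$

Lemma 1 is proved in Appendix A.1. It needs the norm on a solid ball, about which $\mu$ may give no information. The next lemma replaces the ball by one sphere.

**Lemma 2.** *There is $m_0=m_0(k)$ such that, for every gated network $F$ on $\mathbb R^D$ and every integer $m$ with $m_0\le m\le D$,*
$$
|g^{(i)}(s)|\le N^C C^m\, i!\,\|F\|_{e^t}\qquad(t-1\le s\le t,\ \ i\le m/20).
$$

**Proof.** Rescale so that $t=0$, and let $r=e^s$ with $-1\le s<0$. The function $h$ is the average of the spherical means of $F|_V$ over uniformly random $m$-dimensional subspaces $V$. Applying Lemma 1 on the ball of radius $r$ in $V$ and averaging gives
$$
r^i|h^{(i)}(r)|\le N^CC^m\,i!\,\Big(\int_0^1\|F\|_{ru}^2\,mu^{m-1}\,du\Big)^{1/2}\qquad(i\le m/10).
$$
Since $u^{m-1}\le u^{k+1}$, Theorem 2 of Section 4 with $\eta=1-r\ge|s|/2$ bounds the integral by $m(N/|s|)^C\|F\|_1^2$.

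We have $g^{(i)}(s)=\sum_l S(i,l)\,r^lh^{(l)}(r)$, where the Stirling numbers satisfy $\sum_lS(i,l)\,l!\le i^i\le e^i\,i!$. So there is an integer $b=b(k)$ with
$$
|g^{(i)}(s)|\le N^CC^m\,i!\,|s|^{-b}\,\|F\|_1\qquad(i\le m/10). \tag{2}
$$

It remains to remove the factor $|s|^{-b}$. Take $m_0\ge\max\{10k+80,\,20(b+1)\}$ and $i\le m/20$. Taylor's formula gives
$$
g^{(i)}(s)=\sum_{l\le b}g^{(i+l)}(-1)\frac{(s+1)^l}{l!}+\int_{-1}^s\frac{(s-u)^b}{b!}\,g^{(i+b+1)}(u)\,du .
$$
Now apply (2), using $(s-u)^b\le|u|^b$ and $(i+b+1)!\le m^{b+1}i!$. The case $s=0$ follows by continuity. $\square$

For the rest of this section, fix
$$
\Lambda=N/\varepsilon,\qquad m=\min\{D,\ m_0+\lceil\log\Lambda\rceil\},\qquad j=\max\{1,\lfloor m/20\rfloor\}.
$$
Then $m/40\le j\le m$ and $C^m\le\Lambda^C$. Let $f_*(t)$ be the value of $f$ at radius $e^t$, and let $\Delta(t)=\|F-f\|_{e^t}$.

**Lemma 3.** *There is $G\in C^j(\mathbb R)$ such that*
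$$
|G(t)-f_*(t)|\le(1+\varepsilon)\Delta(t)+2\varepsilon\quad\text{for all }t, \tag{3}
$$
$$
\|G\|_\infty+\mathrm{TV}(G)\le\Lambda^C,\qquad \|G^{(j)}\|_\infty\le\Lambda^Cj^j. \tag{4}
$$

The bound (3) holds at every radius, which is why no regularity of $\mu$ is needed.

**Proof.** Let $\bar g(t)=\mathbb E\,\mathrm{clip}(F(e^t\omega))$, where clip is the projection onto $[-1,1]$. Both $|g-f_*|$ and $|\bar g-f_*|$ are at most $\Delta$. Along almost every ray, $F$ is piecewise affine with at most $N$ breakpoints. Hence $\mathrm{TV}(\bar g)\le6N+2$.

Let $c\le1/4$ be a step size, chosen below with $c^{-j}\le\Lambda^C$. Let $\psi$ be the convolution of $j+1$ uniform densities on centered intervals of length $c/(j+1)$. For $\nu\in\mathbb Z$, put $\chi_\nu=\mathbf 1_{[\nu c,(\nu+1)c)}*\psi$. These classical Ehrenpreis cutoffs form a nonnegative partition of unity. Each is supported on $J_\nu=[(\nu-\frac12)c,(\nu+\frac32)c]$, and $\|\chi_\nu^{(i)}\|_\infty\le(4j/c)^i$ for $i\le j$.

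We set $G=\sum_\nu\chi_\nu P_\nu$, where each polynomial $P_\nu$ will satisfy (3) on $J_\nu$. Call $\nu$ *exceptional* if $\bar g$ oscillates by more than $\varepsilon$ on $J_\nu$. There are at most $2\,\mathrm{TV}(\bar g)/\varepsilon$ exceptional indices. For every other index, the constant $P_\nu=\bar g(\nu c)$ satisfies (3).

*Case $D<m_0$.* A fixed hyperplane separates $e^t\omega$ from $e^{t'}\omega$ only if the normal coordinate of $\omega$ lies in a certain interval of length at most $|t-t'|$. This has probability at most $C|t-t'|^{1/2}$. The network has at most $(N+1)^D$ affine pieces $\ell$, and $\mathrm{clip}(\ell)=-1+\int_{-1}^1\mathbf 1\{\ell>u\}\,du$. Applying the probability bound to the gates and to these level sets gives
$$
|\bar g(t)-\bar g(t')|\le N^C|t-t'|^{1/2}.
$$
So for a suitable $c=\Lambda^{-C}$, no index is exceptional.

*Case $D\ge m_0$.* Let $A=N^CC^m\le\Lambda^C$ be the factor in Lemma 2, and put $c=\frac14(\varepsilon/A)^{1/j}$. Let $\nu$ be exceptional. If $\Delta>1$ throughout $J_\nu$, then $P_\nu=0$ satisfies (3). Otherwise choose $t_\nu\in J_\nu$ with $\Delta(t_\nu)\le1$, and let $P_\nu$ be the Taylor polynomial of $g$ of degree $j-1$ at $t_\nu$. For $t\in J_\nu$, apply Lemma 2 at the larger of $t$ and $t_\nu$. Since $\|F\|_{e^t}\le1+\Delta(t)$, we get
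$$
|g(t)-P_\nu(t)|\le A(2c)^j(2+\Delta(t))\le\varepsilon(2+\Delta(t)).
$$
This gives (3). Lemma 2 at $t_\nu$ also gives $|P_\nu^{(i)}|\le4Aj^i$ on $J_\nu$.

In both cases $\|G\|_\infty\le\Lambda^C$, and Leibniz's rule gives $\|G^{(j)}\|_\infty\le\Lambda^C(5j/c)^j\le\Lambda^Cj^j$. Finally, write
$$
G=\sum_\nu\bar g(\nu c)\chi_\nu+\sum_{\nu\text{ exceptional}}\big(P_\nu-\bar g(\nu c)\big)\chi_\nu .
$$
The first sum has variation at most $\mathrm{TV}(\bar g)$. The second has at most $\Lambda^C$ terms, each of variation at most $\Lambda^C$. $\square$

**Lemma 4.** *Let $G$ satisfy (4), and let $Z=\log(\sqrt D\,|\omega_1|)$. There is a smooth $U$ with $\|U\|_\infty+\mathrm{TV}(U)\le\Lambda^C$ such that $|\mathbb E\,U(t+Z)-G(t)|\le\varepsilon$ for all $t$.*

Lemma 4 inverts the averaging of a ridge function over directions at polynomial cost. Its proof is in Appendix A.2.

**Proof of Theorem 1.** We may assume $\|F-f\|_\mu\le1$, since otherwise $f_R=0$ works. Take $G$ and $U$ from Lemmas 3 and 4. For $x\ne0$, define
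$$
G_*(x)=\mathbb E\,U(\log\|x\|+Z)=U(-\infty)+2\int_{\mathbb R}U'(s)\,\mathbb E\,\mathbf 1\{\sqrt D\langle\omega,x\rangle>e^s\}\,ds .
$$
By (3) and Lemma 4, the $L_2(\mu)$ distance from $G_*$ to $f$ on $\mathbb R^D\setminus\{0\}$ is at most $\|F-f\|_\mu+4\varepsilon$.

We now use the sampling argument of Maurey and Barron [1]. Draw $M$ independent pairs $(\omega,s)$, where $s$ has density proportional to $|U'|$. The resulting unbiased estimate of $G_*$ is a network of $M$ threshold units, and its expected squared error is at most $(2\,\mathrm{TV}(U))^2/M$. So some network with $M\le\Lambda^C$ units is within $\varepsilon$ of $G_*$.

If $\mu$ has an atom at the origin, correct the value there by a multiple of $\mathbf 1\{x_1>-\zeta\}-\mathbf 1\{x_1>\zeta\}$. Its effect elsewhere tends to zero with $\zeta$.

All the threshold hyperplanes miss the origin, so they have $\mu$-measure zero. Each threshold unit is therefore an $L_2(\mu)$ limit of sigmoidal units, and also of differences of two ReLU units. This gives a network of width $\Lambda^C$ and error at most $\|F-f\|_\mu+6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ completes the proof. $\square$

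**Remark.** Piecewise linearity cannot be dropped from Theorem 1. Let $2d\ge m_0$, put mass $1/2$ on each of the spheres of radii $1$ and $1+\gamma$, and label them $-1$ and $1$. Then $d$ complex neurons with activation $|z|^2$ fit the labels exactly. A ReLU network with error at most $1/2$ has $h(1+\gamma)-h(1)\ge1$. By Lemma 2 with $i=1$ and $m=m_0$, its width is at least $\gamma^{-1/C}$ for small $\gamma$.

## 4 Control by One Sphere

This section proves the inequality used in Lemma 2. It does not depend on Section 3.

**Theorem 2.** *Let $D\ge k+2$ and $0<\eta<1$. Every gated network $F$ of order $k$ with $N$ gates on $\mathbb R^D$ satisfies*
$$
\int_0^{1-\eta}\|F\|_r^2\,r^{k+1}\,dr\ \le\ (N/\eta)^C\,\|F\|_1^2 .
$$
*For $D\le k+1$, the inequality fails with every constant, already for $N\le2k$ and $\eta=1/2$.*

Thus large weights cannot hide a network from a sphere. Smooth networks have no such property, as $\|x\|^2-1$ shows.

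The idea is to remove the terms of $F$ in decreasing order of $|I|$. The term $\ell_IH_I$ is attached to the flat $L_I=\bigcap_{i\in I}\{a_i=0\}$. If this flat enters the ball, its intersection with the sphere contains a circle. Near most points of that circle, the sphere controls $F$ on a small solid ball. From the small ball we extend the terms seen there to the whole ball. Terms that nearly cancel must be extended together, since their individual sizes are not controlled.

Until the proof of Theorem 2, assume that $D=k+2$ and that any $D$ or fewer gates have linearly independent gradients. A *cell* is a closed full-dimensional region of the arrangement of gate hyperplanes.

**Lemma 5.** *If some strict sign pattern of $(a_i)_{i\in I}$ does not occur on a set $\Omega$, then on $\Omega$, off the hyperplanes, $H_I$ is a linear combination of the $H_J$ with $J\subsetneq I$. This applies whenever $\Omega$ is convex and misses $L_I$.*

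**Proof.** The indicator of the missing pattern is a product of factors $H_{\{i\}}$ and $1-H_{\{i\}}$, and it vanishes. Expand this product, as in Smolensky's proof of the Sauer–Shelah lemma [12]. For the second claim, a convex subset of $\mathbb R^I$ that meets every open orthant contains the origin. $\square$

**Lemma 6.** *There is $\rho\ge(\eta/N)^C$ such that, on every circle $\Gamma\subset S$ of radius at least $\sqrt\eta$, at least half of the points $x_0$ satisfy*
$$
\int_{B(x_0,\rho)}F^2\le(N/\eta)^C\int_SF^2 .
$$

Lemma 6 passes from the sphere to small solid balls. It is proved in Appendix B.1.

For the extension step, let $1\le j\le k$ and let $Y$ be a $j$-dimensional linear subspace. Let $W\subset Y$ be a closed $j$-dimensional cube of diameter at most $1$ with a vertex at $0$. Define
$$
\mathcal Z=\bigcup\big\{L_I-\operatorname{aff}W':\ W'\text{ a face of }W,\ |I|=\dim W'+1\big\},
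$$
where the difference is a Minkowski difference and $W$ counts as one of its own faces. This set lies in a union of at most $N^C$ hyperplanes.

**Lemma 7.** *Let $F$ have order $j$. Let $\|p\|\le2$, $0<\zeta\le1/2$ and $\operatorname{dist}(p,\mathcal Z)>\zeta$. There is a network $F_W$ of order $j$, with the same gates, whose terms with $|I|=j$ are exactly the terms of $F$ for which $L_I$ meets $p+W$. It satisfies*
$$
\int_{2B}F_W^2\le(N/\zeta)^C\int_{B(p,\zeta)+W}F^2 .
$$

The proof translates the cube and follows the vertices of the arrangement inside it. For $j=1$ and small translations, this is close to the translated-line argument of [17]. The mapping degree lets us continue through changes of the arrangement, for any $j$.

**Proof.** *Definition of $F_W$.* Call $I$ *shattered* if all its strict sign patterns occur on $p+\operatorname{int}W$. Apply Lemma 5 repeatedly to remove the terms that are not shattered. Call the result $F_W=\sum_I\ell'_IH_I$. It has the same affine piece as $F$ on each cell whose interior meets $p+W$.

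Suppose $|I|=j$. If $I$ is shattered, then $L_I$ meets $p+W$ by Lemma 5. Conversely, $L_I$ misses $p+\partial W$ because $p\notin\mathcal Z$. So if $L_I$ meets $p+W$, it does so transversally at one interior point, and $I$ is shattered. Thus the terms of order $j$ are as claimed.

*Moving the vertices.* The hyperplanes $\{y:a_i(p+y)=0\}$ cut $W$ into a polyhedral complex. Triangulate it without new vertices, for example by pulling [3]. There are at most $N^C$ vertices, and hence at most $N^C$ simplices $T$ of dimension $j$.

Each vertex $v$ lies in the relative interior of a face $W'$. Since $p\notin\mathcal Z$, it lies on exactly $\dim W'$ of the hyperplanes, and these determine it. For any $q\in\mathbb R^D$, let $v(q)\in\operatorname{aff}W'$ solve the same equations with $p$ replaced by $q$. Then $v(q)$ is affine in $q$.

Let $\Phi_q:W\to Y$ send each $v$ to $v(q)$ and be affine on each simplex. Put $T(q)=\Phi_q(T)$, and let $\epsilon_T(q)$ be the sign of the Jacobian on $T$. By construction, $\Phi_q$ maps each facet of $W$ into its affine hull. Also, $a_i(p+y')=0$ implies $a_i(q+\Phi_q(y'))=0$.

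*A degree identity.* For shattered $I$, let $Q_I=\{y\in W:a_i(p+y)\ge0\text{ for all }i\in I\}$. We claim that, for $q\notin\mathcal Z$ and almost every $y\in W$,
$$
H_I(q+y)=\sum_{T\subseteq Q_I}\epsilon_T(q)\,\mathbf 1_{T(q)}(y). \tag{5}
$$
The right side is the Brouwer degree of $\Phi_q|_{Q_I}$ at $y$. Since $I$ is shattered, there is $y_0\in\operatorname{int}W$ such that $a_i(p+y_0)$ and $a_i(q+y)$ have the same strict sign for all $i\in I$.

For $y'\in\partial Q_I$, compare the vectors $\Phi_q(y')-y$ and $y'-y_0$. If $y'$ lies on a facet of $W$, both point strictly outward from that facet. If $a_i(p+y')=0$ with $i\in I$, the linear part of $a_i$ takes the values $-a_i(q+y)$ and $-a_i(p+y_0)$ on them, and these have the same strict sign. So the linear homotopy between the two vector fields does not vanish on $\partial Q_I$. The degree is therefore $\mathbf 1_{Q_I}(y_0)=H_I(q+y)$, which proves (5).

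*The estimate.* Let $\ell_T=\sum_{I:\,T\subseteq Q_I}\ell'_I$. This is the affine piece of $F$ on the cell containing $p+T$. Multiplying (5) by $\ell_I'(q+y)$ and summing over $I$ gives
$$
F_W(q+y)=\sum_T\epsilon_T(q)\,\ell_T(q+y)\,\mathbf 1_{T(q)}(y).
$$
The function $\Psi_T(q)=\int_{T(q)}\ell_T(q+y)^2\,dy$ is the absolute value of a polynomial in $q$ of degree at most $j+2$. Hence
$$
\sup_{\|q\|\le3}\Psi_T(q)\le\zeta^{-C}\int_{B(p,\zeta)}\Psi_T .
$$
The ball $B(p,\zeta)$ misses $\mathcal Z$. So as $q$ moves in it, no vertex meets another hyperplane or leaves its face of $W$. For these $q$ we have $T(q)\subseteq W$, and $q+T(q)$ stays in its original cell. Thus $\Psi_T(q)\le\int_WF(q+y)^2\,dy$. By the Cauchy–Schwarz inequality and Fubini's theorem,
$$
|W|\int_{2B}F_W^2\le\int_{3B}\int_WF_W(q+y)^2\,dy\,dq\le N^C\sum_T\int_{3B}\Psi_T\le(N/\zeta)^C\,|W|\int_{B(p,\zeta)+W}F^2 .\qquad\square
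$$

**Lemma 8.** *Let $F$ have order $j$, let $0<\rho\le1/2$, and let $\mathcal L$ be a family of flats $L_I$ with $|I|=j$. Suppose each $L\in\mathcal L$ contains a point $x_0\in S$ with $\int_{B(x_0,\rho)}F^2\le X$. Then there is a network $F^*$ of order $j$, with the same gates, such that $F-F^*$ has no term with $L_I\in\mathcal L$, and $\int_{2B}(F^*)^2\le(N/\rho)^CX$.*

Lemma 8 chooses cubes for Lemma 7 so that each flat in $\mathcal L$ is counted exactly once. It is proved in Appendix B.2.

**Proof of Theorem 2.** Averaging over random $(k+2)$-dimensional subspaces reduces the inequality to $D=k+2$, where it reads
$$
\int_{(1-\eta)B}F^2\le(N/\eta)^C\int_SF^2 .
$$
Both integrals are continuous under perturbation of the gates, so we may assume the independence condition above. Call a quantity *controlled* if it is at most $(N/\eta)^C\int_SF^2$. Put $\eta_0=\eta$ and $\eta_{j+1}=\eta_j/(C_1N^{2k})$, where $C_1=C_1(k)$ is large.

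For $j=k,k-1,\dots,0$ we construct a network $F_j$ of order $j$ and a set $\Omega_j$ with two properties.

1. The integral $\int_{2B\cap\Omega_j}(F-F_j)^2$ is controlled.
2. The set $\Omega_j$ is an intersection of half-spaces $\{\langle x,u_I\rangle<1-\eta_{|I|}\}$ with unit vectors $u_I$, at most one for each $I$ with $j<|I|\le k$.

Start with $F_k=F$ and $\Omega_k=\mathbb R^D$.

Given $F_j$ and $\Omega_j$, let $\Gamma\subset S$ be a circle of radius at least $\sqrt{\eta_j}$. Each cap $S\cap\{\langle x,u_I\rangle\ge1-2\eta_{j+1}\}$ has diameter at most $4\sqrt{\eta_{j+1}}$. These caps together cover a fraction at most $CN^k\sqrt{\eta_{j+1}/\eta_j}<1/2$ of $\Gamma$. Apply Lemma 6 to $F$ with parameter $\eta_j$, and shrink $\rho$ so that $\rho\le\eta_{j+1}$. We obtain $x_0\in\Gamma$ for which $B(x_0,\rho)\subset\Omega_j$ and $\int_{B(x_0,\rho)}F^2$ is controlled. By property 1,
$$
\int_{B(x_0,\rho)}F_j^2\quad\text{is controlled.} \tag{6}
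$$

Suppose $j\ge1$. Let $\mathcal L$ consist of the flats $L_I$ with $|I|=j$ that meet $(1-\eta_j)B$. Each has dimension at least two, so it contains such a circle $\Gamma$. By (6), Lemma 8 applies to $F_j$ and gives $F_j^*$ with $\int_{2B}(F_j^*)^2$ controlled.

Every term of order $j$ in $F_j-F_j^*$ has its flat at distance greater than $1-\eta_j$ from the origin. For each such flat, let $u_I$ point toward its nearest point to the origin. Intersect $\Omega_j$ with the half-spaces $\{\langle x,u_I\rangle<1-\eta_j\}$ to get $\Omega_{j-1}$. This convex set misses those flats. By Lemma 5, $F_j-F_j^*$ agrees almost everywhere on it with a network $F_{j-1}$ of order $j-1$. Both properties are preserved.

After $k$ steps, $F_0$ is affine. Applying (6) with a great circle shows that $\int_{2B}F_0^2$ is controlled. Since $(1-\eta)B\subset\Omega_0$, the inequality follows.

It remains to treat $D\le k+1$. If $D\le k$, the indicator of a small cube around the origin is a gated network of order $k$ that vanishes on $S$. If $D=k+1$, take
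$$
F(x)=(1-x_D)\prod_{i=1}^k\big(\mathbf 1\{x_i>0\}-\mathbf 1\{x_i>s(1+x_D)\}\big)
$$
with small $s>0$. The left side of the inequality has order $s^k$. On $S$, the condition $F\ne0$ forces $1-x_D^2\le ks^2(1+x_D)^2$ with $x_D>-1$, and hence $1-x_D\le2ks^2$. This cap has area $O(s^k)$, so $\|F\|_1^2=O(s^{k+4})$. Letting $s\to0$ completes the proof. $\square$

## 5 Conclusions

For bounded radial targets under rotation-invariant distributions, one-hidden-layer complex-reaction networks have at most a polynomial width advantage over real-valued networks. Every superpolynomial real-valued lower bound at fixed accuracy in this setting therefore transfers to them, including the bound of Eldan and Shamir. The reason is that one sphere controls a shallow piecewise linear network throughout its interior. A superpolynomial separation at this depth, for bounded targets and fixed accuracy, must use a non-radial target, a distribution that is not rotation-invariant, or a different kind of activation. We have not optimized the exponent in Theorem 1, and its best value remains open.

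## Appendix A: Complete Proofs for Theorem 1

### A.1 Proof of Lemma 1

Let $\mathcal V_l$ be the space of polynomials of degree at most $l$ that are orthogonal in $L_2(B)$ to all polynomials of lower degree. Norms on $B$ and $S$ are normalized. We use two classical facts [8, 9] and include their short proofs.

**(a)** For $Q\in\mathcal V_l$, the polynomial $\langle x,\nabla Q\rangle-lQ$ has degree less than $l$. The divergence theorem applied to $xQ^2$ therefore gives
$$
\|Q\|_S^2=(1+2l/m)\|Q\|_B^2.
$$
Elements of $\mathcal V_l$ have the parity of $l$. By counting dimensions, every homogeneous polynomial of degree $l$ agrees on $S$ with a unique element of $\mathcal V_l$.

**(b)** If $Q\in\mathcal V_l$ vanishes on $S\cap E$ for a nonzero subspace $E$, then $Q$ is orthogonal to all square-integrable functions of the projection onto $E$. Indeed, for $w\in S\cap E$, the conditional mean of $Q$ given $\langle w,x\rangle=t$ is a multiple of a univariate orthogonal polynomial on $[-1,1]$. Its value at $t=1$ is $Q(w)=0$. Orthogonal polynomials do not vanish at the endpoints, so the multiple is zero. The powers of $\langle w,x\rangle$ span all polynomials on $E$, which proves the claim.

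We next bound the radial coefficients of $F$ by a rank argument. Related comparisons appear in [7] and in the matrix test of [17].

Each term of $F$ depends only on the projection onto a subspace $E_I$ of dimension $k+1$. Fix an even $l$. Let $\Pi$ be the orthogonal projection onto the span of the tensors $w^{\otimes l/2}$ with $w\in\bigcup_IE_I$. Its rank is at most $(N+1)^k(l+1)^k$. The homogeneous polynomial $q(x)=\|\Pi x^{\otimes l/2}\|^2$ takes values in $[0,1]$ on $S$ and equals $1$ on every $S\cap E_I$.

The second-moment matrix of $\omega^{\otimes l/2}$ has the same norm as the integral operator on $S$ with kernel $\langle\omega,\omega'\rangle^{l/2}$. By Schur's test, this norm is at most $\mathbb E|\omega_1|^{l/2}$. With $s=\lfloor l/4\rfloor$ and rising factorials,
$$
\mathbb E|\omega_1|^{l/2}\le\frac{(1/2)_s}{(m/2)_s}\le\frac{s!}{(\lfloor m/2\rfloor)_s}\le\min\{1,2m/l\}^{m/2-2}.
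$$
Therefore
$$
\|q\|_S^2\le\mathbb E\,q(\omega)\le(N+1)^k(l+1)^k\min\{1,2m/l\}^{m/2-2}.
$$

Let $Q\in\mathcal V_l$ agree with $q$ on $S$. Let $R_l\in\mathcal V_l$ be the radial polynomial of norm one, viewed also as a function of the radius. By (b), $R_l-R_l(1)Q$ is orthogonal to $F$. By (a), $|R_l(1)|\,\|Q\|_B=\|q\|_S$. Hence
$$
|\langle F,R_l\rangle|\le N^C(l+1)^{k/2}\min\{1,2m/l\}^{m/4-1}\,\|F\|_B .
$$

We have $h=\sum_{l\text{ even}}\langle F,R_l\rangle R_l$ in $L_2(B)$, and $\int_{1/2}^1R_l^2\,dr\le2^m$. The Nikolskii and Markov inequalities [4] give
$$
\sup_{[1/2,1]}|R_l^{(i)}|\le C\,2^{m/2}(l+1)\,(4l^2)^i/i!\,.
$$
For $i\le m/10$ and $m\ge10k+80$, we have $2i+k/2+3\le m/4-1$. So the $i$ times differentiated series converges uniformly on $[1/2,1]$, and its sum is at most $N^CC^m(m^{2i}/i!)\|F\|_B$ in absolute value. Finally, $m^{2i}/i!\le e^{2m}\,i!$. The function $h$ is continuous, so it equals the series. Rescaling gives its differentiability on all of $(0,\infty)$. $\square$

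### A.2 Proof of Lemma 4

Fix a Schwartz probability density $\varphi$ whose Fourier transform is supported in $[-1,1]$. Put $\varphi_K=K\varphi(K\,\cdot)$, and define $\theta$ by
$$
\hat\theta(\tau)=1-(1-\hat\varphi(\tau/K))^j.
$$
Apply the inequality $\|u-\varphi_K*u\|_\infty\le(C/K)\|u'\|_\infty$ a total of $j$ times. By (4), a suitable $K=j\Lambda^{C/j}$ gives
$$
\|G-\theta*G\|_\infty\le(C/K)^j\|G^{(j)}\|_\infty\le\varepsilon .
$$

Let $\alpha(\tau)=\mathbb E\,e^{\mathrm i\tau Z}$. The variable $\sqrt D\,\omega_1$ has second moment one and a uniformly bounded density on $[-1,1]$, so $|\alpha'|\le\mathbb E|Z|\le C$. The beta integral and the product formula for the gamma function give
$$
|\alpha(\tau)|^{-2}=\left|\frac{\Gamma(\frac12)\,\Gamma(\frac{D+\mathrm i\tau}2)}{\Gamma(\frac{1+\mathrm i\tau}2)\,\Gamma(\frac D2)}\right|^2=\prod_{l\ge0}\frac{1+\tau^2/(2l+1)^2}{1+\tau^2/(2l+D)^2}.
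$$
Dropping the denominators bounds this product by $\cosh(\pi\tau/2)$. Alternatively, the $l$-th denominator is at least the $(l+D)$-th numerator, which bounds the product by $\prod_{l=1}^D(1+|\tau|/l)^2$. Thus, for $|\tau|\le K$,
$$
|\alpha(\tau)|^{-1}\le\min\big\{e^{K},\ (e+eK/D)^D\big\}.
$$
If $m<D$, then $j$ has order $\log\Lambda$ and $K\le C\log\Lambda$. If $m=D$, then $D/40\le j\le D\le C\log\Lambda$. In either case, the minimum is at most $\Lambda^C$.

Define the real Schwartz function $\kappa$ by $\hat\kappa=\hat\theta/\alpha$. Since $K$ and $j2^j$ are at most $\Lambda^C$,
$$
\|\kappa\|_{L_1}\le C\big(\|\hat\kappa\|_{L_2}+\|\hat\kappa'\|_{L_2}\big)\le\Lambda^C.
$$
Then $U=\kappa*G$ has the required bounds, and $\mathbb E\,U(\cdot+Z)=\theta*G$. $\square$

## Appendix B: Complete Proofs for Theorem 2

Throughout this appendix, $\pi_L$ denotes the orthogonal projection onto a flat $L$.

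### B.1 Proof of Lemma 6

*Choice of $x_0$.* On $\Gamma$, each coordinate of $x-\pi_Lx$ is a trigonometric polynomial of degree at most one. Such a polynomial is smaller in modulus than $\tau$ times its maximum on a fraction at most $C\sqrt\tau$ of the circle. There are at most $(N+1)^D$ flats $L_I$ with $|I|\le D$. So, with $M=CN^{2D}$, at least half of the points $x_0\in\Gamma$ satisfy
$$
\max_{x\in\Gamma}\operatorname{dist}(x,L_I)\le M\operatorname{dist}(x_0,L_I)\quad\text{for all these flats.} \tag{7}
$$
Fix such a point. Set $\rho_{D+1}=\eta/(100M)$, $\rho_i=\eta\rho_{i+1}/100$ and $\rho=\rho_0$. Let $P$ be a cell meeting the open ball $B(x_0,\rho)$, and let $\ell$ be the affine piece of $F$ on it. It suffices to prove
$$
\int_{P\cap B(x_0,\rho)}\ell^2\le(N/\eta)^C\int_{P\cap S}\ell^2 \tag{8}
$$
and to sum over the cells.

*The cell contains a disc.* Start with $A_0=P$. If a proper face of $A_i$ meets $\bar B(x_0,\rho_{i+1})$, call it $A_{i+1}$ and continue. The process stops at some $A=A_i$ with $i\le D$. This face contains a point $z$ with $\|z-x_0\|\le\rho_i$, and it contains all of $\operatorname{aff}A\cap\bar B(x_0,\rho_{i+1})$.

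By (7), $\Gamma$ lies within $M\rho_i$ of $\operatorname{aff}A$. Projection onto the direction space of $A$ therefore moves each unit vector parallel to the plane of $\Gamma$ by at most $M\rho_i/\sqrt\eta\le\sqrt\eta/100$. So the images of these vectors span a two-dimensional subspace $V$ parallel to $A$. The unit radial direction of $\Gamma$ at $x_0$ has inner product at least $\sqrt\eta$ with $x_0$. Hence $\|\pi_Vx_0\|\ge0.99\sqrt\eta$.

Put $\lambda=\rho_{i+1}/4$, $K=P\cap\bar B(x_0,\rho_i)$ and $K'=(K+z)/2\subseteq K$. The disc of radius $2\lambda$ about $z$ in $z+V$ lies in $P$. By convexity, so does the disc of radius $\lambda$ about $x$ in $x+V$, for every $x\in K'$.

*These discs cross the sphere.* For $x\in K'$, the plane $x+V$ meets $S$ in a circle whose radius $R$ satisfies $R^2=\|\pi_Vx\|^2+1-\|x\|^2$. Here $\|\pi_Vx\|\ge0.9\sqrt\eta$ and $|1-\|x\|^2|\le3\rho_i$. So $R\ge\sqrt\eta/2$, and $x$ is within $3\rho_i/\sqrt\eta\le\lambda/2$ of the circle. The disc about $x$ thus contains an arc of $S$ of length $\lambda$.

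By norm equivalence for trigonometric polynomials of degree one on this arc,
$$
\sup_{K'\cap(x+V)}\ell^2\le(\lambda\eta)^{-C}\int_{\text{arc}}\ell^2.
$$
Now integrate over the planes $y+V$, with $y\in V^\perp$, that meet $K'$. Surface measure on $S$ is $R^{-1}\,ds\,dy\ge ds\,dy$, where $ds$ is arc length. Therefore
$$
\int_{K'}\ell^2\le(N/\eta)^C\int_{P\cap S}\ell^2 .
$$
Finally, $\sup_K|\ell|\le3\sup_{K'}|\ell|$ and $|K|=2^D|K'|$. On a convex body, the supremum of $\ell^2$ is at most $C$ times its average, by John's ellipsoid theorem. Hence $\int_K\ell^2\le C\int_{K'}\ell^2$, which proves (8). $\square$

### B.2 Proof of Lemma 8

On flats of codimension $j$, use the metric $\varrho(L',L'')=\max_{x\in2B}\|\pi_{L'}x-\pi_{L''}x\|$. If $L'$ contains a point $x'\in\frac32B$, then
$$
\varrho(L',L'')\le8\theta,\qquad\text{where }\ \theta=\max_{x\in L'\cap2B}\operatorname{dist}(x,L''). \tag{9}
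$$
To see this, let $P'$ and $P''$ be the projections onto the two direction spaces. They have equal rank, so $\|P'-P''\|=\|(\mathrm{Id}-P'')P'\|\le2\theta$. Then use $\pi_{L'}x-\pi_{L''}x=(x'-\pi_{L''}x')+(P'-P'')(x-x')$.

Form a graph on all flats $L_I$ with $|I|=j$. Join two flats when their distance is at most $\delta=\rho/(C_2N^k)$, where $C_2$ is a large constant. Each component has diameter at most $\rho/C_2$. We treat separately each component $\mathcal C$ that contains some $L\in\mathcal L$.

Let $x_0\in L\cap S$ be the given point, and let $Y$ be the normal space of $L$. Every $L'\in\mathcal C$ is close to $L$, so it meets $p+Y$ in a single point $x_{L'}(p)$. This point is affine in $p$ and equals $p$ when $p\in L'$. It lies in $B(x_0,\rho/2)$ when $p\in B(x_0,\rho/4)$.

Choose $p$ uniformly in $B(x_0,\rho/4)$. For $L'\in\mathcal C$ and a flat $L''$ in another component, (9) shows that $\operatorname{dist}(x_{L'}(\cdot),L'')$ is at least $\delta/8$ somewhere in $2B$. This distance is the norm of an affine map, so it is at most $u$ with probability at most $Cu/(\delta\rho)$. Thus, for a suitable $s=(\rho/N)^C$, with probability at least $2/3$,
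$$
\operatorname{dist}(x_{L'}(p),L'')>ks\quad\text{for all such pairs.} \tag{10}
$$

Tile $Y$ by translates $z+W$ of a cube $W$ of side $s$. At most $(3/s)^j$ lattice points $z$ have $\|z\|\le1$, and $\mathcal Z$ lies in at most $N^C$ hyperplanes. So, for a suitable $\zeta=(\rho/N)^C$, with probability at least $2/3$,
$$
\operatorname{dist}(p+z,\mathcal Z)>\zeta\quad\text{for all these }z. \tag{11}
$$

Fix $p$ satisfying (10) and (11). Keep the cubes $p+z+W$ that contain a point $x_{L'}(p)$ with $L'\in\mathcal C$. Taking $ks+\zeta<\rho/4$, these cubes have $\|z\|\le1$, and their $\zeta$-neighborhoods lie in $B(x_0,\rho)$. By (11), no point $x_{L'}(p)$ lies on the boundary of a cube, so each flat in $\mathcal C$ meets exactly one kept cube. By (10), no flat from another component meets a kept cube.

Apply Lemma 7 to $F$ and each kept cube. The sum of the resulting networks has, as its terms of order $j$, exactly the terms of $F$ whose flats belong to $\mathcal C$. Let $F^*$ be the total over all components that meet $\mathcal L$. At most $N^k$ cubes are used, so $\int_{2B}(F^*)^2\le(N/\rho)^CX$. $\square$
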